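\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\norm}[1]{\|#1\|}

\title{\LARGE \bf A Sharp Temperature Threshold for Learning\\ Quantal Response Equilibria in Large Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how much entropy regularization is needed to learn an equilibrium of a large two-action game from payoff queries. There are $n$ agents, and each can change the reward of any other by at most $c/n$. The rewards are otherwise arbitrary. The logit response is a contraction when the temperature $\tau$ exceeds $c/2$, and below this value the quantal response equilibrium (QRE) need not be unique. We show that the threshold for learning is exactly half as large. For $\tau\ge c/4$, a QRE can be learned to any fixed accuracy with $O(\log n)$ queries. For every $\tau<c/4$, some fixed accuracy requires $e^{\Omega(n)}$ queries. With any fixed number of actions, the algorithm succeeds for $\tau>c/\sqrt8$. It also applies to unregularized games. For two actions and $c=1$, it lowers the Nash approximation known to be attainable with few queries from about $1/8$ to $1/16+\epsilon$, and it finds a pure $(1/2+\epsilon)$-Nash equilibrium.
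\end{abstract}

\section{INTRODUCTION}

Many problems in multi-agent learning involve a population in which no individual matters much to anyone else. Markets, traffic networks and shared computing systems are typical examples. Such systems are modeled as \emph{large games} \cite{km,kalai,as}, in which the influence of one agent on the reward of another is of order $1/n$. The reward table has exponentially many entries, so a learner has to work from the rewards observed at a few joint actions.

For general $n$-agent games, finding an approximate Nash equilibrium (NE) takes exponentially many observations \cite{bab,rub}. A common remedy is to add an entropy term of weight $\tau$ to each reward, which replaces the NE by the quantal response equilibrium (QRE) \cite{mp}. When the rewards have no special structure, guarantees for learning a QRE usually take $\tau$ so large that the dynamics are contractive or monotone \cite{ck,sun,huss}. If influences are at most $c/n$, contraction holds for $\tau>c/2$. No argument of this kind can go further, because coordination games have several QREs below that value.

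In this paper, we ask at which temperature learning itself becomes infeasible. For two actions the answer is $c/4$. The factor of two has a geometric source. Two points of a box can differ by the full side length in every coordinate. Among many points of the box, however, some pair differs by at most about half of it on average. Thus the response map still draws some pair of every large family together after it has stopped contracting every pair. We turn this property into an algorithm, and we show that learning becomes exponentially hard as soon as the property fails.

\subsection{Contributions}
Our results are as follows.
\begin{enumerate}
\item In Section \ref{sec:update} we give an algorithm that repeatedly plays an equilibrium of a pessimistic reward model. Section \ref{sec:conv} shows that it learns a QRE with $O(\log n)$ queries if $\tau\ge c/4$ and there are two actions. With any fixed number of actions, $\tau>c/\sqrt8$ suffices.
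\item In Section \ref{sec:lower} we prove that, for two actions and every $\tau<c/4$, all randomized algorithms need $e^{\Omega(n)}$ queries.
\item In Section \ref{sec:nash} we obtain a $(c/16+\epsilon)$-NE and a pure $(c/2+\epsilon)$-NE of any large two-action game, again with $O(\log n)$ queries.
\end{enumerate}
The first two items settle the two-action case at every temperature. We do not claim that $c/\sqrt8$ or the constants in the third item are optimal.

\subsection{Related Works}

\paragraph{Learning with Entropy Regularization}
QREs can be learned at every temperature in zero-sum games \cite{cwc} and in potential games \cite{ccc}. For general rewards, convergence under sufficient regularization is known for mean field games \cite{ck}, for independent natural policy gradient \cite{sun}, and for Q-learning on networks \cite{huss}. Spectral thresholds for logit fixed points are studied in \cite{wang}. These guarantees for general rewards concern regimes with a unique equilibrium. Ours extends to a regime with several.

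\paragraph{Query Complexity of Large Games}
The closest work is by Goldberg, Marmolejo-Coss\'io and Wu \cite{gmw}. For two actions and $c=1$, they find a $(1/8+\epsilon)$-NE with $O(\log n)$ queries by uncoupled dynamics. They improve slightly on $1/8$ by letting agents communicate, and they leave further improvement open. Our algorithm is centralized and reaches $1/16+\epsilon$. Goldberg and Katzman \cite{gk} prove a lower bound for pure $\epsilon$-NE that is exponential in $c/\epsilon$. It does not grow with $n$ when $c$ and $\epsilon$ are fixed.

\paragraph{Techniques}
Our reward model is McShane's Lipschitz extension \cite{mcs}, which has long been used in global optimization \cite{shu}. The averaging argument for points in a box is Plotkin's \cite{plot}. Darbo's theorem \cite{darbo} is the classical precedent for replacing contraction by a gain in compactness. The lower bound uses the hidden path of Hirsch, Papadimitriou and Vavasis \cite{hpv}, routed through codewords as in \cite{rub}. Those constructions can afford a large Lipschitz constant. The difficulty here is to build the path with a constant arbitrarily close to the value that our algorithm handles.

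\section{PROBLEM FORMULATION}

We write $[n]=\{1,\dots,n\}$, $\Delta_k$ for the probability simplex on $[k]$, and $\TV$ for total variation distance. On $\R^m$, the norm $\norm{x}_1=\frac1m\sum_i|x_i|$ and the inner product $\langle x,y\rangle=\frac1m\sum_ix_iy_i$ are \emph{normalized}. Inequalities, maxima and minima of arrays are entrywise. A scalar added to an array is added to every entry.

\subsection{Large Games}
There are $n$ agents with $k$ actions each. Agent $i$ has a reward function $r_i:[k]^n\to[0,1]$.

\begin{definition}[Large Game]
For $c>0$, a game is \emph{$c$-large} if $|r_i(\av)-r_i(\av')|\le c/n$ whenever $\av$ and $\av'$ differ only in the action of one agent $j\ne i$.
\end{definition}

A policy is a product distribution $\pi=(\pi_1,\dots,\pi_n)\in\Delta_k^n$. The distance between two policies is
\[
d(\pi,\pi')=\frac1n\sum_{i}\TV(\pi_i,\pi_i').
\]
The marginalized reward of action $b$ is $\bar r_i^\pi(b)=\E_{a_{-i}\sim\pi_{-i}}[r_i(b,a_{-i})]$. We write $\bar r^\pi$ for the $n\times k$ array of these values. A policy is an \emph{$\epsilon$-NE} if
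\[
\max_b\bar r_i^\pi(b)-\sum_b\pi_i(b)\bar r_i^\pi(b)\le\epsilon\qquad\text{for all }i.
\]

The learner knows $n$, $k$ and $c$. A \emph{query} specifies a joint action $\av$ and returns $r_1(\av),\dots,r_n(\av)$.

\subsection{Entropy Regularization}
If $\tau$ times the Shannon entropy of $\pi_i$ is added to the reward of agent $i$, its best response becomes $S_\tau(\bar r_i^\pi)$, where $S_\tau(U)(b)\propto e^{U(b)/\tau}$. It will be useful to allow other response maps as well.

\begin{definition}[Approximate QRE]
Given $S:\R^k\to\Delta_k$, a policy $\pi$ is an \emph{$\epsilon$-equilibrium for $S$} if
\[
\TV\big(\pi_i,S(\bar r_i^\pi)\big)\le\epsilon\qquad\text{for all }i.
\]
For $S=S_\tau$ we call $\pi$ an \emph{$\epsilon$-QRE}.
\end{definition}

The regularized regret of agent $i$ equals $\tau\,\mathrm{KL}(\pi_i\|S_\tau(\bar r_i^\pi))$. It lies between $2\tau$ and $4\tau ke^{1/\tau}$ times the square of the distance in this definition. The threshold is therefore the same when accuracy is measured by regularized regret.

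\section{MAIN RESULTS}

We first describe the algorithm, then bound its number of rounds, and then prove the matching lower bound.

\subsection{Algorithm Update}\label{sec:update}

The algorithm uses one property of the game. It is the bounded-influence form of the agent-by-agent comparison of product policies in \cite{sun}; see also \cite{gmw}.

\begin{lemma}\label{lem:lip}
In a $c$-large game, $\norm{\bar r^\pi-\bar r^{\pi'}}_\infty\le c\,d(\pi,\pi')$.
\end{lemma}
\begin{proof}
Couple $a_j\sim\pi_j$ and $a_j'\sim\pi_j'$, independently over $j$, so that they differ with probability $\TV(\pi_j,\pi_j')$. Each disagreement with $j\neq i$ changes $r_i(b,\cdot)$ by at most $c/n$.
\end{proof}

Fix a continuous response map $S$, a radius $\rho>0$ and a tolerance $\eta>0$. Before round $t$, the learner holds policies $\pi^s$ and estimates $\hat r^s$ of $\bar r^{\pi^s}$ for $s<t$. They define the pessimistic model
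\begin{equation}\label{eq:model}
F^t(\pi)=\max\Big\{0,\ \max_{s<t}\big[\hat r^s-c\,d(\pi,\pi^s)\big]\Big\},
\end{equation}
with $F^1=0$. Round $t$ has three steps.
\begin{enumerate}
\item Find a policy $\pi^t$ such that $U^t=F^t(\pi^t)$ satisfies
\begin{equation}\label{eq:update}
\TV\big(\pi_i^t,S(U_i^t)\big)\le\eta\qquad\text{for all }i.
\end{equation}
\item If $d(\pi^t,\pi^s)\le\rho$ for some $s<t$, output $\pi^t$ and stop.
\item Otherwise, use queries to obtain $\hat r^t$ with $\norm{\hat r^t-\bar r^{\pi^t}}_\infty\le\eta$.
\end{enumerate}

Step 1 makes no queries, and it has a solution by Brouwer's theorem. For step 3, put $\zeta=\eta/(2c)$, which will be at most $1/2$. Mix each $\pi_i^t$ with the uniform distribution, with weight $\zeta$ on the latter, to get $\tilde\pi_i$. For $\av\sim\tilde\pi$, the variable $r_i(\av)\mathbf 1\{a_i=b\}/\tilde\pi_i(b)$ lies in $[0,k/\zeta]$. Its mean is $\bar r_i^{\tilde\pi}(b)$, which is within $\eta/2$ of $\bar r_i^{\pi^t}(b)$ by Lemma \ref{lem:lip}. By Hoeffding's inequality, averaging over
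\begin{equation}\label{eq:samples}
O\big(k^2c^2\eta^{-4}\log(nkT/\delta)\big)
\end{equation}
queries per round makes all estimates in the first $T$ rounds $\eta$-accurate with probability at least $1-\delta$.

\subsection{Convergence Analysis}\label{sec:conv}

The following quantity takes the place of the Lipschitz constant of $S$.

\begin{definition}[Dispersion]
A map $S$ has \emph{dispersion at most $\lambda$} if
\[
\E\,\TV\big(S(U),S(U')\big)\le\lambda h
\]
whenever $U,U'$ are independent copies of a finitely supported random vector in an axis-parallel cube of side $h$.
\end{definition}

Taking $U$ uniform on two points shows that such a map satisfies
\begin{equation}\label{eq:Slip}
\TV\big(S(U),S(U')\big)\le2\lambda\norm{U-U'}_\infty
\end{equation}
for all $U,U'$. A contraction argument based on \eqref{eq:Slip} needs $2c\lambda<1$. We will need only $c\lambda<1$.

\begin{lemma}\label{lem:disp}
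(a) Let $k=2$, and suppose $S(U)(1)=f(U(1)-U(2))$ for an $\ell$-Lipschitz function $f$. Then $S$ has dispersion at most $\ell$. In particular, $S_\tau$ has dispersion at most $1/(4\tau)$.

(b) For every $k$, $S_\tau$ has dispersion at most $1/(\sqrt8\,\tau)$.
\end{lemma}

The proof is in Appendix A. From now on, $S$ has dispersion at most $\lambda$, the margin $g=1-c\lambda$ is positive, and $0<\epsilon\le1/2$. We set
\[
\rho=\epsilon/7,\qquad\eta=\rho\min\{c,g/8\},
\]
\[
q=\lceil24/g\rceil,\qquad N=4kq^2 .
\]
As long as the estimates are $\eta$-accurate, Lemma \ref{lem:lip} gives
\begin{equation}\label{eq:pess}
F^t(\pi)\le\bar r^\pi+\eta\qquad\text{for all }\pi.
\end{equation}
The model is $c$-Lipschitz in $\pi$ and nondecreasing in $t$. Hence, for $s<t$,
\begin{equation}\label{eq:oneside}
U^s\le F^t(\pi^s)\le U^t+c\,d(\pi^s,\pi^t).
\end{equation}
The next lemma shows that this one-sided inequality is enough to place many iterates in a common cube.

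\begin{lemma}\label{lem:clique}
Suppose the estimates are $\eta$-accurate, and let $D\ge\rho$. Among any $N+1$ iterates with pairwise distances at most $D$, two are at distance at most $(1-g/2)D$.
\end{lemma}
\begin{proof}
Let the rounds be $t_0<\dots<t_N$ and put $h=cD\ge\eta$. For $j\ge1$, \eqref{eq:model}, \eqref{eq:pess} and Lemma \ref{lem:lip} give
\[
\bar r^{\pi^{t_0}}-2h\le\hat r^{t_0}-h\le U^{t_j}\le\bar r^{\pi^{t_0}}+2h .
\]
Let $M^j=\max_{1\le l\le j}U^{t_l}$. By \eqref{eq:oneside},
\[
M^j-h\le U^{t_j}\le M^j .
\]
The sequence $\Phi_j=\frac1n\sum_{i,b}M_i^j(b)$ is nondecreasing, and it increases by at most $4kh$ in total. Split $[N]$ into $4kq$ blocks of $q$ consecutive indices. On some block $W$, it increases by at most $h/q$.

Let $M$ be the value of $M^j$ at the first index of $W$. For $j\in W$ define $\tilde U^j=\min\{U^{t_j},M\}$. Then
\[
M-h\le\tilde U^j\le M,\qquad\frac1n\sum_i\norm{U_i^{t_j}-\tilde U_i^j}_\infty\le\frac hq .
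\]
Let $\nu^j$ be the policy with $\nu_i^j=S(\tilde U_i^j)$. By \eqref{eq:update} and \eqref{eq:Slip}, we have $d(\pi^{t_j},\nu^j)\le\eta+2\lambda h/q$.

Draw $j,j'$ independently and uniformly from $W$. The dispersion bound, applied to each agent, gives $\E\,d(\nu^j,\nu^{j'})\le\lambda h$. So some $j\ne j'$ satisfy
\[
d(\nu^j,\nu^{j'})\le\lambda h\frac q{q-1}\le\lambda h(1+2/q).
\]
For this pair,
\begin{align*}
d(\pi^{t_j},\pi^{t_{j'}})&\le\lambda h(1+6/q)+2\eta\\
&\le(1-g)D+gD/4+gD/4 ,
\end{align*}
as claimed.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $S$ have dispersion at most $\lambda$, with $g=1-c\lambda>0$. In every $c$-large game, with probability at least $1-\delta$, the algorithm outputs an $\epsilon$-equilibrium for $S$ after at most
\[
T=(1/\epsilon)^{O(kg^{-3}\log(2/g))}
\]
rounds of queries, each of size \eqref{eq:samples}. When all parameters other than $n$ are fixed, it uses $O(\log n)$ queries and $O(n\log n)$ arithmetic operations and evaluations of $S$.
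\end{theorem}
\begin{proof}
Put $\theta=1-g/2$ and $J=\lceil3/g\rceil$, so that $\theta^J<1/4$. Let
\[
B=J^{J(N+1)},\qquad T=B^{\lceil\log_2(1/\rho)\rceil}.
\]
We work on the event that the estimates of the first $T$ rounds are $\eta$-accurate. We use Ramsey's theorem in the following form \cite{grs}: every $J$-coloring of the pairs of a $B$-element set has a monochromatic subset of size $N+1$.

Suppose the algorithm has not stopped by the end of round $T+1$. Then its first $T+1$ iterates are pairwise more than $\rho$ apart. Consider any set of them with diameter at most $D$, and take a maximal subset with pairwise distances above $D/4$. Color each pair in this subset by the $j\in\{0,\dots,J-1\}$ for which its distance lies in $(\theta^{j+1}D,\theta^jD]$. Lemma \ref{lem:clique} rules out a monochromatic subset of size $N+1$, so the subset has fewer than $B$ elements. By maximality, the original set splits into fewer than $B$ parts of diameter at most $D/2$.

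Start from $D=1$ and repeat this splitting $\lceil\log_2(1/\rho)\rceil$ times. We get at most $T$ parts of diameter at most $\rho$. Each contains at most one iterate, which is a contradiction.

The algorithm therefore stops, say in round $t$ with $d(\pi^t,\pi^s)\le\rho$. Then
\[
\bar r^{\pi^t}+\eta\ge U^t\ge\hat r^s-c\rho\ge\bar r^{\pi^t}-2c\rho-\eta .
\]
By \eqref{eq:update}, \eqref{eq:Slip} and $\eta\le c\rho$,
\[
\TV\big(\pi_i^t,S(\bar r_i^{\pi^t})\big)\le\eta+6\lambda c\rho\le7\rho=\epsilon .
\]

It remains to implement step 1. For $z\in[0,1]^{t-1}$, define the policy $\Pi(z)$ by
\[
\Pi(z)_i=S\Big(\max\big\{0,\max_{s<t}[\hat r_i^s-cz_s]\big\}\Big).
\]
An exact equilibrium $\pi^\circ$ of the model equals $\Pi(z^\circ)$, where $z^\circ_s=d(\pi^\circ,\pi^s)$. Suppose $\norm{z-z^\circ}_\infty\le\eta/6$. By \eqref{eq:Slip}, $\Pi(z)_i$ is within $\eta/3$ of $\pi_i^\circ$, and so $S(F^t(\Pi(z))_i)$ is within $2\eta/3$ of $\pi_i^\circ$. Thus $\Pi(z)$ satisfies \eqref{eq:update}. It suffices to try the points of a grid of mesh $\eta/6$. Their number does not depend on $n$, and each is checked in $O(nkt)$ operations.
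\end{proof}

\begin{corollary}\label{cor:qre}
Fix $c,\tau,k,\epsilon,\delta$. An $\epsilon$-QRE of any $c$-large game can be learned with probability at least $1-\delta$ from $O(\log n)$ queries if either $k=2$ and $\tau\ge c/4$, or $\tau>c/\sqrt8$.
\end{corollary}
\begin{proof}
Lemma \ref{lem:disp} and Theorem \ref{thm:upper} cover every case except $k=2$, $\tau=c/4$. In that case, compute an $\epsilon/2$-QRE at temperature $(1+\epsilon)\tau$. The logistic function $f$ satisfies $|zf'(z)|\le1/4$, so this change of temperature moves every response by at most $\epsilon/4$.
\end{proof}

Away from the critical temperature, the number of queries is polynomial in $1/\epsilon$. The exponent is large, and the grid search takes time exponential in $T$. We have not tried to optimize either.

\subsection{Matching Lower Bound}\label{sec:lower}

Label the two actions by $\pm1$ and describe a policy by its mean actions. The logit response is then Lipschitz from $\norm{\cdot}_1$ to $\norm{\cdot}_\infty$ with constant $c/(2\tau)$, and $\tau<c/4$ means that this constant exceeds $2$. The next lemma shows that any excess over $2$ allows all approximate fixed points to be hidden.

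\begin{lemma}\label{lem:hard}
For every $\beta\in(2,3]$ there are $\mu,A>0$ and, for all large $m$, a random map $G:\R^m\to[0,A]^m$ with the following properties.
\begin{enumerate}
\item $\norm{G(x)-G(y)}_\infty\le\beta\norm{x-y}_1$ for all $x,y$.
\item Any algorithm that evaluates $G$ at fewer than $\lfloor e^{\mu^2m/100}\rfloor$ points outputs an $x$ with $\norm{G(x)-x}_\infty\le\mu$ with probability $o(1)$ as $m\to\infty$.
\end{enumerate}
\end{lemma}

The proof is in Appendix B.

\begin{theorem}\label{thm:lower}
For every $c>0$ and $0<\tau<c/4$ there is an $\epsilon>0$ with the following property. Any randomized algorithm that finds an $\epsilon$-QRE of every $c$-large two-action game with probability at least $1/2$ must make $e^{\Omega(n)}$ queries.
\end{theorem}
\begin{proof}
Let $\beta_0=c/(2\tau)$, pick $2<\beta<\min\{3,\beta_0\}$, and take $\mu,A$ from Lemma \ref{lem:hard}. Choose $\alpha\in(0,1/A)$ so small that
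\[
\beta':=\frac{\beta}{1-\alpha^2A^2}<\beta_0,\qquad\operatorname{artanh}(\alpha A)\le\frac1{2\tau}.
\]
Put $\epsilon=\alpha\mu/4$, $D=\lceil(\beta_0/\epsilon)^2\rceil$ and $m=\lfloor n/D\rfloor$. The functions $f_j(z)=\operatorname{artanh}(\alpha G_j(z/\alpha))$ are $\beta'$-Lipschitz for $\norm{\cdot}_1$.

Form $m$ groups of $D$ agents, and let $z(\av)\in[-1,1]^m$ list the average actions of the groups. An agent $i$ in group $j$ receives
\[
r_i(\av)=\tfrac12+\tau a_if_j(z(\av))\in[0,1].
\]
The remaining agents receive $0$. One agent changes the reward of another by at most $2\tau\beta'/(mD)$. This is at most $c/n$ for large $n$, so the game is $c$-large. Each query can be answered with one evaluation of $G$.

Let $\pi$ be an $\epsilon$-QRE and put $\bar z=\E_\pi z(\av)$. For $i$ in group $j$, the mean action under $S_\tau(\bar r_i^\pi)$ is
\[
\tanh\Big(\tfrac12\sum_{b=\pm1}\E_{\pi_{-i}}f_j\big(z(b,a_{-i})\big)\Big).
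\]
Each group average has variance at most $1/D$. Hence
\[
\E\norm{z(b,a_{-i})-\bar z}_1\le D^{-1/2}+\frac2{mD}\le2D^{-1/2}.
\]
The mean action under $S_\tau(\bar r_i^\pi)$ is therefore within $2\beta_0D^{-1/2}\le2\epsilon$ of $\alpha G_j(\bar z/\alpha)$. It is also within $2\epsilon$ of the mean action under $\pi_i$. Averaging over the group gives
\[
\norm{\bar z/\alpha-G(\bar z/\alpha)}_\infty\le4\epsilon/\alpha=\mu .
\]
Since $m=\Omega(n)$, Lemma \ref{lem:hard} completes the proof.
\end{proof}

Large two-action games thus have three regimes. For $\tau>c/2$, the response contracts and the QRE is unique. For $c/4\le\tau<c/2$, uniqueness can fail, but some QRE can always be learned quickly. For example, when $c\le1$, the game $r_i(\av)=\frac12+\frac c{2n}a_i\sum_{j\ne i}a_j$ has three symmetric QREs for large $n$. For $\tau<c/4$, learning is exponentially hard.

\section{CONSEQUENCES FOR NASH EQUILIBRIA}\label{sec:nash}

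Theorem \ref{thm:upper} is not restricted to the logit map. A piecewise linear response gives guarantees for the unregularized game.

\begin{corollary}
Fix $c,\epsilon,\delta>0$ and let $n$ be sufficiently large. In every $c$-large two-action game, $O(\log n)$ queries suffice to find, with probability at least $1-\delta$, a $(c/16+\epsilon)$-NE and a pure $(c/2+\epsilon)$-NE.
\end{corollary}
\begin{proof}
Fix $0<\ell<1/c$ and a small $\epsilon'>0$. In Lemma \ref{lem:disp}(a), let $f(z)$ be the projection of $\frac12+\ell z$ onto $[0,1]$. Theorem \ref{thm:upper} gives an $\epsilon'$-equilibrium $\pi$ for the resulting map $S$. If the two marginalized rewards of an agent differ by $z\in[0,1]$, its regret is at most
\[
z\big(\max\{0,\tfrac12-\ell z\}+\epsilon'\big)\le\frac1{16\ell}+\epsilon' .
\]

For the second claim, estimate $\bar r^\pi$ to within $\epsilon'$ by $\hat r$. Put $\pi_i'=S(\hat r_i)$ and draw $\av\sim\pi'$. Every action in the support of $\pi_i'$ is within $1/(2\ell)$ of optimal for $\hat r_i$. By \eqref{eq:Slip}, we have $d(\pi,\pi')\le(1+2\ell)\epsilon'$. By McDiarmid's inequality, all the values $r_i(b,a_{-i})$ are within $\epsilon'$ of $\bar r_i^{\pi'}(b)$, except with probability $4ne^{-2n\epsilon'^2/c^2}$. By Lemma \ref{lem:lip}, they are then within $(c+4)\epsilon'$ of $\hat r_i(b)$. So every regret at $\av$ is at most $1/(2\ell)+2(c+4)\epsilon'$.

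Both claims follow by taking $\ell$ close to $1/c$ and $\epsilon'$ small.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORKS}

We have shown that QREs of $c$-large two-action games can be learned to every fixed accuracy with $O(\log n)$ queries when $\tau\ge c/4$, and that exponentially many queries are needed otherwise. The threshold is set by the dispersion of the response map, and it lies a factor of two below the threshold for contraction.

Several questions remain. Duplicating actions extends Theorem \ref{thm:lower} to every even $k$, so the threshold for such $k$ lies in $[c/4,c/\sqrt8]$. We do not know its value for $k>2$. The best Nash approximation attainable with few queries is also not determined here. Finally, our algorithm coordinates the agents, and it would be interesting to know whether independent dynamics can reach the same threshold.

\newpage
\onecolumn
\section*{Appendix}

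\subsection*{A. Proof of Lemma \ref{lem:disp}}

(a) The variable $X=S(U)(1)$ takes values in an interval of length $2\ell h$. If $X'$ is an independent copy, then
\[
\E|X-X'|=\int2\Pr(X\le t)\Pr(X>t)\,dt\le\ell h .
\]
For $S_\tau$, the function $f(z)=1/(1+e^{-z/\tau})$ is $1/(4\tau)$-Lipschitz.

(b) Let $U_0$ be the center of the cube. Consider the unit vectors $u=\sqrt{S_\tau(U_0)}$, $v=\sqrt{S_\tau(U)}$ and $v'=\sqrt{S_\tau(U')}$. Put $t=h/(4\tau)$. Then $v_b\propto u_bW_b$, where $W_b=e^{(U(b)-U_0(b))/(2\tau)}\in[e^{-t},e^t]$. In particular $W_b^2\le2W_b\cosh t-1$. With $\bar W=\sum_bu_b^2W_b$, we get
\[
\sum_bu_b^2W_b^2\le2\bar W\cosh t-1\le\bar W^2\cosh^2t,
\qquad\text{so}\qquad1-(u^\top v)^2\le\tanh^2t\le t^2 .
\]
This step is Kantorovich's inequality. For unit vectors, $\norm{vv^\top-uu^\top}_F^2=2(1-(u^\top v)^2)$. Since $v$ and $v'$ are independent copies,
\[
\E\big[1-(v^\top v')^2\big]=\tfrac12\E\norm{vv^\top-v'v'^\top}_F^2\le\E\norm{vv^\top-uu^\top}_F^2\le2t^2 .
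\]
By Cauchy--Schwarz, $\TV(S_\tau(U),S_\tau(U'))\le\frac12\norm{v-v'}_2\norm{v+v'}_2=\sqrt{1-(v^\top v')^2}$. The expected distance is thus at most $\sqrt2\,t=h/(\sqrt8\,\tau)$. \hfill$\blacksquare$

\subsection*{B. Proof of Lemma \ref{lem:hard}}

The map is built from vectors $s+uV$, where $s,u$ are scalars and $V$ is a nearly balanced sign vector. The pair $(s,u)$ travels many times around a rectangle, and $V$ is slowly replaced by a fresh random vector during each lap. We prescribe a small nonvanishing drift on a ribbon along this path, and extend it by a lower envelope with slope $\beta$. Each vector $s+uV$ takes its larger value on about half of the coordinates. Because $\beta>2$, this will force every approximate fixed point to lie near the ribbon.

Write $\beta=2+100\gamma$, so that $0<\gamma\le1/100$, and set
\[
w=\gamma/10,\qquad\kappa=\gamma^4,\qquad\mu=\gamma^6,\qquad\Lambda=1/(\gamma\mu),\qquad A=3\Lambda+7,\qquad L=\lfloor e^{\mu^2m/100}\rfloor .
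\]
We assume $m\ge1/\mu$.

\subsubsection*{1) The ribbon}
Consider the polygonal path in the $(s,u)$-plane that begins with $(-1,0)\to(3,0)\to(3,1)$ and then makes $L$ laps
\[
(3,1)\to(3+3\Lambda,1)\to(3+3\Lambda,\gamma)\to(3,\gamma)\to(3,1).
\]
Let $K$ be the band of half-width $4w$ along the path, with square corners. Different passages over the same place count as different points of $K$. A point $p\in K$ has three attributes.
\begin{itemize}
\item Its \emph{position} is $(s,u)$.
\item Its \emph{offset} $\omega\in[-4,4]$ is its signed sup-norm distance from the path, in units of $w$. The sign is positive to the left of the direction of travel.
\item Its \emph{stage} $\sigma\in[0,L]$ starts at $0$. On each lap it increases by $1$, linearly in $s$, along the middle third of the top side. Elsewhere it is constant.
\end{itemize}
Let $R=[2,4+3\Lambda]\times[\gamma/2,2]$. For a second point $p'$, write $\Delta=\max\{|s-s'|,|u-u'|\}$. We use four properties.
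\begin{itemize}
\item[(P0)] Always $|u|\le1.01$ and $|u-u'|\le2$. If $\sigma>0$, then $(s,u)\in R$. If $s\le5/2$, then $u=\omega w$.
\item[(P1)] If $|\sigma-\sigma'|\le\mu$, then $|\omega-\omega'|\le8\Delta/w$.
\item[(P2)] If $|\omega|\le7/2$, $s\ge-1/2$ and $\sigma<L$, then every position within sup-norm distance $w/2$ of $(s,u)$ belongs to a point of $K$ whose stage is within $\mu$ of $\sigma$.
\item[(P3)] If $\mu<|\sigma-\sigma'|<1-\mu$, then $\Delta\ge1/2$ and $\min\{|u|,|u'|\}\le3\gamma\Delta$.
\end{itemize}
Property (P0) is immediate. Along one passage, $\omega$ is locally $1/w$-Lipschitz and $\sigma$ is locally $1/\Lambda$-Lipschitz in the position, which gives (P2). This also gives (P1) when $\Delta\le w$, because different passages over nearby positions differ in stage by more than $1/2$. For $\Delta>w$, (P1) is trivial.

For (P3), suppose first that one point lies along the bottom side. Its stage is an integer, so the other point lies along the top side. Then $\Delta\ge1/2$, and the bottom point has $|u|\le1.4\gamma\le3\gamma\Delta$. Away from the bottom side, $\sigma$ modulo $1$ is a $1/\Lambda$-Lipschitz function of $s$. So in the remaining case $\Delta\ge\mu\Lambda=1/\gamma$, and (P3) again holds.

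\subsubsection*{2) The sign vectors}
Let $v^0,\dots,v^L$ be independent and uniform in $\{\pm1\}^m$, and define
\[
V(\sigma)_i=v_i^{\lfloor\sigma+(i-1)/m\rfloor}.
\]
This vector depends on $\sigma$ only through $\lfloor m\sigma\rfloor$, so there are at most $mL+1$ such vectors. Let $I(\sigma)$ be the set of $i$ for which $\sigma+(i-1)/m$ is within $\mu$ of an integer. Then $|I(\sigma)|\le3\mu m$. If $|\sigma'-\sigma|\le\mu$, the vectors $V(\sigma')$ and $V(\sigma)$ agree outside $I(\sigma)$.

If $|\sigma-\sigma'|\ge1-\mu$, the two vectors use different superscripts in all but at most $2\mu m$ coordinates. By Hoeffding's inequality, with probability at least $1-4(mL+1)^2e^{-\mu^2m/2}=1-o(1)$,
\begin{equation}\label{eq:good}
|\langle V(\sigma),1\rangle|\le\mu\ \text{ for all }\sigma,\qquad
|\langle V(\sigma),V(\sigma')\rangle|\le3\mu\ \text{ whenever }|\sigma-\sigma'|\ge1-\mu .
\end{equation}

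\subsubsection*{3) The map}
For $b=\pm1$ let $\xi_b(\omega)=2-|\omega+b|\in[-3,2]$. For $p\in K$ define
\[
P(p)=s+uV(\sigma),\qquad
\Psi(p)_i=P(p)_i+\kappa\,\xi_{V(\sigma)_i}(\omega),\qquad
T_p(x)=\Psi(p)-\beta\norm{x-P(p)}_1 .
\]
We also need a scalar term that masks sign vectors uncorrelated with $x$:
\[
E_{s,u}(x)=\frac1m\sum_i\max\{|x_i-s|,u\},\qquad
H(x)=\max_{(s,u)\in R}\big[s+u+3\kappa-\beta E_{s,u}(x)\big].
\]
Note that $E_{s,u}(x)$ is the mean of $|x_i-s-ub|$ over a uniform $i$ and an independent uniform sign $b$. Finally, set
\[
G(x)_i=\max\Big\{0,\ H(x),\ \sup_{p\in K}T_p(x)_i\Big\}.
\]
Every term is $\beta$-Lipschitz for $\norm{\cdot}_1$ and is at most $A$. This proves the first property in the lemma. In parts 4 and 5 we assume \eqref{eq:good}.

\subsubsection*{4) Values on the ribbon}
We claim that, for all $p,p'\in K$,
\begin{align}
T_{p'}(P(p))_i&\le\Psi(p)_i+42\mu&&\text{if }|\sigma-\sigma'|\le\mu\text{ and }i\notin I(\sigma),\label{eq:near}\\
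T_{p'}(P(p))_i&\le\Psi(p)_i-\gamma^2&&\text{if }|\sigma-\sigma'|>\mu,\text{ for all }i,\label{eq:far}\\
H(P(p))&\le\Psi(p)_i-\gamma^2&&\text{for all }i.\label{eq:mask}
\end{align}
Write $P=P(p)$ and $P'=P(p')$. By \eqref{eq:good}, each of our sign vectors $V$ satisfies
\begin{equation}\label{eq:two}
\norm{(s-s')+(u-u')V}_1\ge\Delta-2\mu,\qquad\norm{(s-s')+(u-u')V}_\infty\le2\Delta .
\end{equation}

\emph{Case $|\sigma-\sigma'|\le\mu$.} For $i\notin I(\sigma)$, (P1) gives $\Psi(p')_i-\Psi(p)_i\le(2+8\kappa/w)\Delta\le\beta\Delta$. Since $\norm{V(\sigma)-V(\sigma')}_1\le6\mu$, \eqref{eq:two} gives $\norm{P-P'}_1\ge\Delta-14\mu$. This proves \eqref{eq:near}.

\emph{Case $\mu<|\sigma-\sigma'|<1-\mu$.} Give the point with smaller $|u|$ the sign vector of the other point. By (P3), this changes each coordinate by at most $6\gamma\Delta$. So \eqref{eq:two} yields $\norm{P-P'}_\infty\le(2+6\gamma)\Delta$ and $\norm{P-P'}_1\ge(1-6\gamma)\Delta-2\mu$. Since $\Delta\ge1/2$,
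\[
T_{p'}(P)_i-\Psi(p)_i\le-76\gamma\Delta+5\kappa+6\mu\le-\gamma^2 .
\]

\emph{Case $|\sigma-\sigma'|\ge1-\mu$.} Put $\Sigma=|s-s'|+|u|+|u'|$. One of the stages is positive, so $\Sigma\ge\gamma/2$. Let $b_0,b_1,b_2$ be independent uniform signs. Their majority has correlation $1/2$ with each of them. By symmetry,
\[
\E\big|s-s'+ub_1-u'b_2\big|
\ge\E\Big[\mathrm{Maj}(b_0,b_1,b_2)\big(|s-s'|b_0+|u|b_1+|u'|b_2\big)\Big]=\Sigma/2 .
\]
By \eqref{eq:good}, the empirical law of $(V(\sigma)_i,V(\sigma')_i)$ is within $5\mu/2$ of uniform in total variation. The quantity inside the left-hand expectation has range at most $8$. Hence $\norm{P-P'}_1\ge\Sigma/2-20\mu$, and
\[
T_{p'}(P)_i-\Psi(p)_i\le\Sigma+6\kappa-\beta(\Sigma/2-20\mu)\le-50\gamma\Sigma+7\kappa\le-\gamma^2 .
\]
This completes the proof of \eqref{eq:far}. For $(s',u')\in R$, the same argument gives $E_{s',u'}(P)\ge\Sigma/2-20\mu$, with $\Sigma\ge\gamma/2$. The last display then proves \eqref{eq:mask}.

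\subsubsection*{5) Approximate fixed points lie at the last stage}
Let $y=G(x)$ and suppose $\norm{x-y}_\infty\le\mu$. We show that
\begin{equation}\label{eq:end}
\norm{x-P(p)}_1\le\gamma^3/10\quad\text{for some }p\in K\text{ of stage }L.
\end{equation}

\emph{The largest coordinate comes from the ribbon.} Let $Y=\max_iy_i$. The point of $K$ at the origin has $P=0$ and $\Psi=\kappa$. If $Y=0$, then $\norm{x}_1\le\mu$, and this point gives $y\ge\kappa-3\mu>0$, a contradiction. If $Y=H(x)$, then every coordinate of $y$ equals $Y$. Take $(s,u)$ attaining $H(x)$ and put $M=\max\{|Y-s|,u\}\ge\gamma/2$. Then
\[
Y\le s+u+3\kappa-\beta(M-\mu)\le Y-100\gamma M+4\kappa<Y,
\]
again a contradiction. So there are $p\in K$ and $i$ with $T_p(x)_i\ge Y-\mu$. Write $e=\norm{x-P(p)}_1$ and $\xi=\xi_{V(\sigma)_i}(\omega)$.

\emph{The vector $x$ is close to $P(p)$.} The coordinates $j$ with $V(\sigma)_j=V(\sigma)_i$ form a fraction $\phi\ge(1-\mu)/2$ of all coordinates. On them, $x_j\le Y+\mu\le T_p(x)_j+2\mu$. That is, $P(p)_j-x_j\ge\beta e-\kappa\xi-2\mu$. Therefore $e\ge\phi(\beta e-\kappa\xi-2\mu)$. Since $\phi\beta-1\ge40\gamma$,
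\[
0\le40\gamma e\le\phi(\kappa\xi+2\mu)\le3\kappa .
\]
Thus $e\le\gamma^3/10$. Also $\xi\ge-1/2$, which gives $|\omega|\le7/2$. It remains to derive a contradiction from $\sigma<L$.

\emph{The vector $y$ is almost two-valued.} By \eqref{eq:far}, \eqref{eq:mask} and $2\beta e<\gamma^2$, the term $T_p(x)$ dominates $H(x)$ and every $T_{p'}(x)$ with $|\sigma'-\sigma|>\mu$. For $j\notin I(\sigma)$, all remaining terms depend on $j$ only through $b=V(\sigma)_j$. So $y_j=Y_b$ there, for two numbers $Y_{1},Y_{-1}\ge0$. Each of these two classes contains at least a quarter of the coordinates. Hence
\[
|Y_b-(s+ub)|\le4(e+\mu)\le\gamma^3<w/2 .
\]
Define $s^*,u^*$ by $s^*+u^*b=Y_b$ for $b=\pm1$. Then $s^*\ge0$, so $s\ge-1/2$. By (P2), $(s^*,u^*)$ is the position of a point $p^*\in K$ with $|\sigma^*-\sigma|\le\mu$. The vectors $y$ and $P(p^*)$ agree outside $I(\sigma)$. Moreover, $T_p(x)\le y\le T_p(x)_i+\mu$, so any two coordinates of $y$ differ by at most $2|u|+5\kappa+\mu\le3$. It follows that
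\[
\norm{x-P(p^*)}_1\le\mu+3\cdot3\mu=10\mu .
\]

\emph{The drift gives a contradiction.} By the Lipschitz property, $\norm{y-G(P(p^*))}_\infty\le30\mu$. For $j\notin I(\sigma^*)$, inequalities \eqref{eq:near}--\eqref{eq:mask} at $p^*$ place $G(P(p^*))_j$ within $42\mu$ of $\max\{0,\Psi(p^*)_j\}$. Both signs occur outside $I(\sigma)\cup I(\sigma^*)$, so
\begin{equation}\label{eq:drift}
\Big|Y_b-\max\big\{0,\ Y_b+\kappa\xi_b(\omega^*)\big\}\Big|\le72\mu\le\kappa/10\qquad\text{for }b=\pm1 .
\end{equation}
In particular, $\xi_1(\omega^*)\le1/10$ and $\xi_{-1}(\omega^*)\le1/10$, which forces $|\omega^*|\ge2.9$. Let $b$ be the sign of $\omega^*$. Then $\xi_b(\omega^*)\le-1.9$, and \eqref{eq:drift} implies $Y_b\le\kappa/10$. Hence $s^*\le|u^*|+\kappa\le5/2$, so $u^*=\omega^*w$ by (P0). But now
\[
Y_{-b}=Y_b-2|\omega^*|w<0,
\]
which is impossible. This proves \eqref{eq:end}.

\subsubsection*{6) Each evaluation advances by at most one stage}
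Let $[z]_u$ denote the entrywise projection of $z$ onto $[-u,u]$. For every sign vector $V$ and every $u>0$,
\[
\norm{x-s-uV}_1=E_{s,u}(x)-\langle V,[x-s]_u\rangle .
\]
Say that $x$ \emph{sees} stage $\sigma$ if $\langle V(\sigma),[x-s]_u\rangle>\mu$ for some $(s,u)\in R$. The identity has two consequences.
\begin{itemize}
\item A vector satisfying \eqref{eq:end} sees stage $L$, because $E_{s,u}(x)\ge u\ge\gamma/2$.
\item If $x$ does not see a stage $\sigma>0$, then $T_p(x)\le H(x)$ for every $p$ of that stage, because $2\kappa+\beta\mu\le3\kappa$.
\end{itemize}
Suppose $x$ is independent of $V(\sigma)$. The inner product above is $1$-Lipschitz in each of $s$ and $u$. Apply Hoeffding's inequality at the points of a grid of mesh $\mu/4$ in $R$. It shows that $x$ sees $\sigma$ with probability at most $Ce^{-\mu^2m/32}$, where $C$ depends only on $\beta$.

Let $G^j$ be defined like $G$, using only the points of $K$ with stage at most $j$. It depends only on $v^0,\dots,v^j$. Fix the internal randomness of the algorithm, and pad it to exactly $L-1$ evaluations. Run it with its $j$-th query $x^j$ answered by $G^j$, and call its output $x^L$. Then $x^j$ depends only on $v^0,\dots,v^{j-1}$, so it is independent of $V(\sigma)$ for all $\sigma\ge j$. With probability at least
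\[
1-CL(mL+1)e^{-\mu^2m/32}=1-o(1),
\]
no $x^j$ sees any stage $\sigma\ge j$. On this event $G^j(x^j)=G(x^j)$ for all $j$, so the run coincides with the run on $G$. Its output does not see stage $L$. If \eqref{eq:good} also holds, part 5 gives $\norm{G(x^L)-x^L}_\infty>\mu$. This proves the second property in the lemma. \hfill$\blacksquare$

\end{document}
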